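# The Price of Properness in ReLU Regression under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given examples $(x,y)$, where $x$ is a standard Gaussian on $\mathbb R^n$ and $y$ is an arbitrary bounded label, ReLU regression asks for a hypothesis whose square loss is within $\epsilon$ of that of the best ReLU. We ask whether it is harder to find a ReLU with this guarantee than to find an arbitrary hypothesis. We show that it is, and we determine both exponents.

We give an algorithm that outputs a ReLU in time $n^{\tilde O(\epsilon^{-2/3})}$. Under the sub-exponential hardness of Learning with Errors (LWE), the constant $2/3$ cannot be lowered. For unrestricted hypotheses, time $n^{\tilde O(\epsilon^{-1/2})}$ suffices, which matches the lower bound of Diakonikolas, Kane and Ren.

## 1 Introduction

A ReLU is a function $f(x)=(\langle w,x\rangle-t)_+$, where $a_+=\max\{a,0\}$. Fitting one to data is the simplest case of training a neural network. Training means finding the parameters $w$ and $t$. A learner that does so is called *proper*, while an *improper* learner may return any efficiently evaluable predictor. We compare the two on the problem studied in [DKR23]. Write $R(h)=\mathbf E[(y-h(x))^2]$.

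**Problem 1.1 (ReLU Regression under Gaussian Marginals).** Let $\mathrm{ReLU}$ be the class of functions $(\langle w,x\rangle-t)_+$ with $|w|\le1$ and $t\in\mathbb R$. We receive $\epsilon>0$ and i.i.d. samples $(x,y)\in\mathbb R^n\times[-1,1]$ with $x\sim\mathcal N(0,I)$. With probability at least $2/3$, we must output $h$ with $R(h)\le \mathrm{OPT}+\epsilon$, where $\mathrm{OPT}=\inf_{f\in\mathrm{ReLU}}R(f)$. A proper learner must output $h\in\mathrm{ReLU}$.

**Prior Work on Problem 1.1.** Least squares polynomial regression of degree $O(\epsilon^{-4/3})$ is an improper learner (see [DKPZ21]). The proper learner of [DKKTZ21] fits a polynomial of the same degree and then searches a subspace of dimension $\mathrm{poly}(1/\epsilon)$. This approach was recently accelerated for halfspaces and functions of halfspaces [TV26]. Proper learning in polynomial time is possible with error $O(\mathrm{OPT})+\epsilon$ [GV24], and even with error $(1+\gamma)\mathrm{OPT}+\epsilon$ for fixed $\gamma>0$ [LWY26].

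On the hardness side, [DKR23] used LWE to rule out time $n^{O(1/(\epsilon\log^2 n)^{\alpha})}$ for every $\alpha<1/2$, for proper and improper learners alike. (The Statistical Query bound $n^{\Omega(1/\epsilon)}$ of [DKPZ21] is normalized differently: it concerns root-mean-square error, with labels whose scale grows as $\epsilon\to0$.) Hardness of proper Gaussian learning from queries, at accuracy inverse polynomial in $n$, appears in [DKKTZ23]. A separation between proper and improper ReLU regression is known for worst-case marginals [GKMR20].

The lower bound of [DKR23] makes it hard to beat the zero hypothesis, so it is insensitive to the form of the output. This leaves a basic question:

> *On Gaussian data, is finding a near-optimal ReLU harder than predicting as well as one, and by how much?*

### 1.1 Our Results

Throughout, $\tilde O$ hides powers of $\log(1/\epsilon)$. Our main results are matching bounds for proper learning.

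**Theorem 1.2 (Proper Learner).** *Problem 1.1 has a proper learner with running time $n^{\tilde O(\epsilon^{-2/3})}$.*

**Theorem 1.3 (Hardness of Proper Learning).** *Assume the sub-exponential hardness of LWE, and let $\alpha<2/3$. No proper learner for Problem 1.1 runs in time $n^{O(\epsilon^{-\alpha})}$. This holds already for labels in $\{\pm1\}$ and $n=\lceil\epsilon^{-2/3}\rceil$.*

To separate the two kinds of learning, we also need a faster improper learner.

**Theorem 1.4 (Improper Learner).** *Problem 1.1 has an improper learner with running time $n^{O(\epsilon^{-1/2}\log(1/\epsilon))}$.*

The table gives the exponent $\alpha$ in running times of the form $n^{\epsilon^{-\alpha+o(1)}}$.

| | Algorithm | Lower bound under LWE |
|---|---|---|
| Improper | $1/2$ (Theorem 1.4) | $1/2$ [DKR23] |
| Proper | $2/3$ (Theorem 1.2) | $2/3$ (Theorem 1.3) |

These are bounds on the total running time. An additional factor $2^{\mathrm{poly}(1/\epsilon)}$, common in dimension reduction, would erase the distinction between the rows. The bounds match when $\epsilon^{-2/3}\le n\le 2^{\epsilon^{-o(1)}}$. We do not claim that Theorem 1.2 has the best dependence on $n$ for fixed $\epsilon$.

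### 1.2 Techniques

**Hardness.** In dimension $m$, LWE hides a wave of frequency about $\sqrt m$. Its correlation with a ReLU of weight norm $r$ is about $r/m$. With the wave alone, as in [DKR23], the best weight is $r\approx1/m$, and the secret is worth $m^{-2}$ in square loss.

We add to the label a public function of $|x|$. It rewards a weight $r\approx m^{-1/2}$ equally in all directions. Pointing this weight along the secret is now worth $m^{-3/2}$. An improper learner can gain more by predicting the radial term, but a proper learner cannot.

**The proper learner.** Guess a unit vector $u$, and write the optimal weight as $au+bz$ for a unit vector $z\perp u$. The correlation of the ReLU with the label is approximately a polynomial in $z$. Let $\Lambda$ measure the size of its nonlinear coefficients. The argument has three steps.

1. With $2^{\tilde O(m)}$ trials, we find $u$ such that $z$ is *flat*: a certain seminorm is as small at $z$ as at a random unit vector in $m$ dimensions.
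2. At a flat vector, the terms of degree three and higher total $\tilde O(\Lambda/m)$. The lower terms can be matched by a flat vector in a known subspace of dimension $O(m)$. Searching that subspace loses $\tilde O(\Lambda/m)$.
3. Comparing the optimum with ReLUs along $u$, with shifted thresholds and rescaled weights, gives $\Lambda^2\le\tilde O(\Lambda/\sqrt m)$.

The total loss is $\tilde O(m^{-1/2}\cdot m^{-1})$, the same product as in the lower bound.

Several ingredients come from earlier work. Absorbing a direction into the threshold is due to [DKKTZ21] and is also used in [LWY26]; we add the rescaling, which turns it into a strict gain. Moments conditioned on known directions are used in [DIKR25]. Step 1 combines chaining with the Gaussian shift argument behind the dual Sudakov inequality [LT91]. Step 2 is in the spirit of the covering estimates for tensors in [Lat06, BH15]. Smoothing followed by truncation is used for $L_1$ approximation in [PSW26]. The boosting loop in Section 5 follows [TTV09] and work on calibrated multiaccuracy; see [GGKS23].

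## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the Gaussian $L_p$ norm, and $\phi$ for the standard normal density. For a tensor $T$ of order $k$, let $T[z]=\langle T,z^{\otimes k}\rangle$, and let $\|T\|_F$ be its Frobenius norm. The letters $c,C$ denote positive universal constants. We assume that $n\ge2$ and that $\epsilon$ is below a small constant, and we put $L=\ln(1/\epsilon)$. Running times count real operations and standard matrix decompositions.

The *gain* of a hypothesis is
$$\Gamma(h)=R(0)-R(h)=2\mathbf E[yh]-\|h\|_2^2 .$$
A hypothesis with positive gain has $\|h\|_2\le2$. If some ReLU has gain above $\epsilon$, then the maximum gain is attained, and a maximizer has $|t|\le L$. Indeed, $\mathbf Ef\ge -t$ always, and $\Gamma(f)\le2\mathbf E f\le 2\phi(t)$ for $t\ge0$.

**Hermite Expansions.** Let $H_k$ be the orthonormal Hermite polynomials and $\mathbf H_k$ the normalized Hermite tensors. Then $\mathbf H_k(x)[z]=H_k(\langle z,x\rangle)$ for unit $z$, and $\sum_k\|\mathbf E[h\mathbf H_k]\|_F^2=\|h\|_2^2$.

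For $a,b\in[-1,1]$, $t\in\mathbb R$, and independent standard normals $\xi,\zeta$, write
$$F(\xi,\zeta)=(a\xi+b\zeta-t)_+=\sum_{k\ge0}F_k(\xi)H_k(\zeta).\tag{1}$$

**Lemma 2.1.** *For $\rho\in[1/2,1)$, let $q=F_0(\xi)+\sum_{k=1}^d\rho^{k-1}F_k(\xi)H_k(\zeta)$. Then*
$$\|F-q\|_1\le6(1-\rho)\mathbf E F_2+\rho^d .$$

*Proof.* Fix $\xi$. The function $G=F(\xi,\cdot)$ is convex and $1$-Lipschitz. Let $UG(\zeta)=\mathbf E_{\zeta'}G(\rho\zeta+\sqrt{1-\rho^2}\,\zeta')$ for standard normal $\zeta'$, and put
$$X=UG(\zeta)-\rho G(\zeta)-(1-\rho)\mathbf EG,\qquad Y=UG(\zeta)-G(\rho\zeta).$$
Jensen's inequality gives $Y\ge0$ and $G(0)\le\mathbf EG$. Since $G(\rho\zeta)\le\rho G(\zeta)+(1-\rho)G(0)$, we have $X\le Y$. Also $\mathbf EX=0$, so
$$\mathbf E|X|\le2\mathbf EY=2\mathbf E[G(\zeta)-G(\rho\zeta)]\le2(1-\rho)\mathbf E[\zeta G'(\zeta)]=2\sqrt2(1-\rho)F_2(\xi).$$
The function $G+X/\rho$ is the series defining $q$, without truncation. Truncation changes it by at most $\rho^d\sqrt{\mathrm{Var}\,G}\le\rho^d$ in $L_2$. Now average over $\xi$. ∎

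**Gaussian Estimates.** Below, $g$ is a standard Gaussian vector.

**Fact 2.2** (see [LT91] for (i)–(iii), and [Buc01] for (iv)).

(i) If $N$ is a seminorm with $\mathbf EN(g)\le A$ and $e_1,\dots,e_m$ are orthonormal, then $\mathbf E N(\sum_i\pm e_i)\le2A$ for independent uniform signs. In particular, $N(z)\le2A|z|$.

(ii) The maximum of $J\ge2$ such seminorms has Gaussian mean $O(A\sqrt{\log J})$.

(iii) If $S=-S$, then $\Pr[g\in S+v]\ge e^{-|v|^2/2}\Pr[g\in S]$.

(iv) For symmetric matrices $A_i$ and integers $p\ge1$,
$$\mathbf E\,\mathrm{tr}\Big(\sum_i g_iA_i\Big)^{2p}\le(2p)^p\,\mathrm{tr}\Big(\sum_iA_i^2\Big)^p .$$

**Learning with Errors.** We use Assumption 2.3 of [DKR23]. It says that, for every constant $\beta<1$, decision LWE in dimension $m$, with polynomially bounded modulus and noise width $C\sqrt m$, cannot be solved with advantage $2^{-O(m^\beta)}$ using $2^{O(m^\beta)}$ time and samples. We need one consequence. It is Proposition 2.4 of that paper with $k=\Theta(m)$ and noise width $1/k$, after rescaling.

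**Proposition 2.3 ([DKR23]).** *Under this assumption, there are $\omega=\Theta(\sqrt{m\log m})$ and $\sigma=o(1)$ with the following property. For every constant $\beta<1$, no algorithm running in time $2^{O(m^\beta)}$ distinguishes with constant advantage between the following sources of samples $(x,\theta)$, where $x\sim\mathcal N(0,I_m)$.*

- ***Alternative hypothesis:*** *$\theta=\omega\langle s,x\rangle+\nu \bmod 2\pi$. The secret $s$ is a uniformly random unit vector shared by all samples, and $\nu\sim\mathcal N(0,\sigma^2)$ is independent noise.*
- ***Null hypothesis:*** *$\theta$ is uniform on $[0,2\pi)$ and independent of $x$.*

## 3 Hardness of Proper ReLU Regression

Theorem 1.3 follows from the next reduction.

**Theorem 3.1.** *Let $m$ be sufficiently large, $n\ge m$, and $\epsilon\le c/(m^{3/2}\log m)$. A proper learner for Problem 1.1 with running time $\mathcal T$ yields a constant-advantage distinguisher for Proposition 2.3 with running time $\mathrm{poly}(\mathcal T,n,1/\epsilon)$.*

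*Proof.* First let $n=m$. Define the radial function
$$\psi(x)=\sin\Big(\frac{|x|^2-1}{\sqrt m}-\frac{m-1}2\arctan\frac2{\sqrt m}\Big),$$
and put $\Gamma_0(h)=\mathbf E[\psi h]-\|h\|_2^2$. We begin by locating the maximizers of $\Gamma_0$.

**Lemma 3.2.** *There are $r=\Omega(m^{-1/2})$ and $\tau$ with $|\tau|=O(1)$ such that, for every unit vector $v$, the function $r(\langle v,x\rangle-\tau)_+$ maximizes $\Gamma_0$ over $\mathrm{ReLU}$.*

*Proof.* Let $\zeta=\langle v,x\rangle$. The characteristic function of $\chi^2_{m-1}$ gives
$$\mathbf E[\psi\mid\zeta]=c_m\sin\frac{\zeta^2-1}{\sqrt m},\qquad c_m=(1+4/m)^{-(m-1)/4}\in[1/e,1].$$
Replacing the sine by its argument costs $O(m^{-3/2})$ in $L_2$. Since $\mathbf E[(\zeta^2-1)(\zeta-\tau)_+]=\phi(\tau)$, the function $f=r(\zeta-\tau)_+$ satisfies
$$\mathbf E[\psi f]=c_m\,r\phi(\tau)/\sqrt m+O(m^{-3/2}\|f\|_2).\tag{2}$$
For constant $f$, the same formula holds without the first term.

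Taking $\tau=0$ and $r$ a small multiple of $m^{-1/2}$ shows that $\sup\Gamma_0\ge c/m$. This positive supremum is attained at some $f$, by compactness as in Section 2. Since $|\mathbf E[\psi f]|\le C\|f\|_2/\sqrt m$, we have $\|f\|_2\le C/\sqrt m$. By (2), $f$ is therefore nonconstant and $r\phi(\tau)\ge c/\sqrt m$.

It follows that $\phi(\tau)/\|(\zeta-\tau)_+\|_2\ge c$. This ratio tends to zero as $\tau\to\pm\infty$, so $|\tau|=O(1)$. Finally, $\Gamma_0$ is invariant under rotations. ∎

For each $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$, the distinguisher does the following.

1. Given a sample $(x,\theta)$, set $\chi=\cos(\theta-\varphi)$ and draw $y\in\{\pm1\}$ with mean $(\psi(x)+\chi)/2$.
2. Run the learner on such samples to obtain a ReLU $h$. Discard $h$ if its threshold is below $-2$.
3. Estimate $\mathbf E[\chi h]$ to within $\epsilon/4$, with failure probability $1/100$, on fresh samples. As $\|h\|_2\le3$, this takes $O(\epsilon^{-2})$ samples.

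It answers "alternative" if some estimate exceeds $\epsilon/2$.

Under the null hypothesis, $\mathbf E[\chi h]=0$ for every $h$. The distinguisher then errs with probability at most $4/100$.

Under the alternative hypothesis, let $f=r(\langle s,x\rangle-\tau)_+$, with $r,\tau$ from Lemma 3.2. Three integrations by parts give
$$\int_\tau^\infty(\zeta-\tau)\phi(\zeta)e^{i\omega\zeta}\,d\zeta=-e^{i\omega\tau}\phi(\tau)\,\omega^{-2}+O(\omega^{-3}).$$
The noise $\nu$ multiplies this by $1-o(1)$. Hence $|\mathbf E[fe^{i\theta}]|\ge c/(\sqrt m\,\omega^2)$, and one of the four phases has $\mathbf E[\chi f]\ge2\epsilon$.

For that phase, a successful run of the learner gives
$$\Gamma_0(h)+\mathbf E[\chi h]=\Gamma(h)\ge\Gamma(f)-\epsilon\ge\Gamma_0(f)+\epsilon .$$
This gain is positive, so $h$ is not discarded. Since $h$ is a ReLU, $\Gamma_0(h)\le\Gamma_0(f)$. Thus $\mathbf E[\chi h]\ge\epsilon$, and the distinguisher is correct with probability at least $2/3-4/100$.

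For $n>m$, append independent Gaussian coordinates to $x$. Fixing these coordinates turns $h$ into a ReLU on $\mathbb R^m$. Averaging over them shows that $\Gamma_0(h)\le\Gamma_0(f)$ still holds, and the rest is unchanged. ∎

*Proof of Theorem 1.3.* Take $\epsilon=c/(m^{3/2}\log m)$ and $n=\lceil\epsilon^{-2/3}\rceil\ge m$. Then $n^{O(\epsilon^{-\alpha})}\le2^{O(m^\beta)}$ for any $\beta\in(3\alpha/2,1)$. Such a learner would contradict Proposition 2.3. The same argument applies to every larger $n\le2^{\epsilon^{-o(1)}}$. ∎

## 4 A Near-Optimal Proper Learner

This section proves Theorem 1.2. We set
$$\eta=c_0\,\epsilon^{1/3}/L^2,\qquad m=\lfloor1/(2\eta^2)\rfloor,\qquad\rho=1-\eta^2,\qquad d=\lceil2L/\eta^2\rceil,$$
where $c_0$ is a sufficiently small constant. Note that $\rho^d\le\epsilon^2$.

### 4.1 Expanding around a Direction

Fix a unit vector $u$ and parameters $(a,b,t)$ as in (1). Let $\xi=\langle u,x\rangle$, and let $x_\perp$ be the projection of $x$ onto $u^\perp$. For a unit vector $z\perp u$, put
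$$f_z(x)=(a\xi+b\langle z,x\rangle-t)_+ .$$
The norm $\|f_z\|_2$ does not depend on $z$. Define a scalar and a sequence of tensors on $u^\perp$ by
$$T_0=\mathbf E[yF_0(\xi)],\qquad T_k=\rho^{k-1}\,\mathbf E[yF_k(\xi)\mathbf H_k(x_\perp)]\quad(1\le k\le d).$$
When $b>0$, let
$$r=\sqrt{a^2+b^2},\qquad\tau=t/r,\qquad\Lambda=(b^2/r)\,e^{-\tau^2/4}.$$

**Lemma 4.1.** *We have $\sum_{k=2}^d\|T_k\|_F\le\Lambda$. Moreover, for every unit $z\perp u$,*
$$\big|\mathbf E[yf_z]-T_0-T_1[z]\big|\le\Lambda,\tag{3}$$
$$\Big|\mathbf E[yf_z]-T_0-\sum_{k=1}^dT_k[z]\Big|\le6\eta^2\Lambda+\epsilon^2.\tag{4}$$

*Proof.* For fixed $\xi$, we have $F=b(\zeta-\nu)_+$ with $\nu=(t-a\xi)/b$. Approximate this by $0$ if $\nu\ge0$, and by $b(\zeta-\nu)$ otherwise. The $L_2$ error of this affine approximation is $b\|(\zeta-|\nu|)_+\|_2\le be^{-\nu^2/4}/\sqrt2$. Therefore
$$\mathbf E_\xi\Big(\sum_{k\ge2}F_k(\xi)^2\Big)^{1/2}\le\frac{b}{\sqrt2}\,\mathbf E e^{-\nu^2/4}=\frac{b^2}{\sqrt{a^2+2b^2}}\exp\Big(-\frac{t^2}{2(a^2+2b^2)}\Big)\le\Lambda.\tag{5}$$
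As $|y|\le1$, this gives (3). It also gives $\mathbf EF_2\le\Lambda$, so (4) follows from Lemma 2.1.

Finally, let $Y_k(\xi)=\mathbf E[y\mathbf H_k(x_\perp)\mid\xi]$. Then $\sum_k\|Y_k(\xi)\|_F^2\le1$ and $\|T_k\|_F\le\mathbf E[|F_k|\,\|Y_k\|_F]$. Sum over $k\ge2$, and apply Cauchy–Schwarz and (5). ∎

The next lemma says that an optimal ReLU can have large $\Lambda$ only if the direction $z$ contributes substantial correlation. It uses the freedom to change the threshold.

**Lemma 4.2.** *Suppose that $r\le 1$, that $f_z$ maximizes $\Gamma$ over $\mathrm{ReLU}$, and that $\Gamma(f_z)>0$. Then*
$$\mathbf E[yf_z]-T_0\ge c\,\Lambda^2/(1+|\tau|)^6 .$$

*Proof.* Put $\gamma=\sqrt{\Gamma(f_z)}$ and $\kappa=b^2/(2r^2)$. For a fixed real number $\zeta$, define
$$h_\zeta(x)=(a\xi+b\zeta-t)_+,\qquad S=S(\zeta)=\|h_\zeta\|_2,\qquad\lambda=1-\kappa+\kappa S/\gamma .$$
Since $\lambda\ge1-\kappa\ge\sqrt{1-2\kappa}=|a|/r$, the function $h_\zeta/\lambda$ belongs to $\mathrm{ReLU}$. Its gain is at most $\gamma^2$, which means that $2\mathbf E[yh_\zeta]\le\lambda\gamma^2+S^2/\lambda$. Hence
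$$\gamma^2-\Gamma(h_\zeta)\ge(1-\lambda)(\gamma^2-S^2/\lambda)\ge\kappa(\gamma-S)^2 .$$
To check the last step, note that $1-\lambda=\kappa(\gamma-S)/\gamma$ and that $\lambda$ lies between $1$ and $S/\gamma$. Thus $S^2/\lambda\le\gamma S$ when $S\le\gamma$, and $S^2/\lambda\ge\gamma S$ when $S\ge\gamma$.

Now average over a standard normal $\zeta$. Since $\mathbf E_\zeta\Gamma(h_\zeta)=2T_0-\|f_z\|_2^2$, we obtain
$$2(\mathbf E[yf_z]-T_0)\ge\kappa\,\mathrm{Var}\,S.\tag{6}$$

It remains to bound the variance. Let $\bar S=\mathbf ES\le\|F\|_2$. Gaussian integration by parts and Cauchy–Schwarz give
$$2b\,\mathbf EF=\mathbf E[\zeta S^2]=\mathbf E[\zeta(S-\bar S)(S+\bar S)]\le\sqrt{\mathrm{Var}\,S}\,\big(\|\zeta F\|_2+\|F\|_2\big).$$
Write $F=r(W-\tau)_+$, where $W=(a\xi+b\zeta)/r$ is standard normal and $\mathbf E[\zeta^2\mid W]\le1+W^2$. For $\tau\ge0$, direct integration gives
$$\mathbf EF\ge\frac{cr\,e^{-\tau^2/2}}{(1+\tau)^2},\qquad\|\zeta F\|_2+\|F\|_2\le Cr(1+\tau)e^{-\tau^2/4}.$$
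For $\tau<0$, the corresponding bounds are $cr(1+|\tau|)$ and $Cr(1+|\tau|)$. In both cases,
$$\sqrt{\mathrm{Var}\,S}\ge cb\,e^{-\tau^2/4}/(1+|\tau|)^3 .$$
Substituting into (6) proves the lemma. ∎

### 4.2 Flat Vectors

The two lemmas of this subsection do not involve ReLUs. The first attaches a seminorm to any tensor of order at least three. Wherever the seminorm is $O(\eta)$, the tensor is $O(\eta^2)$ times its Frobenius norm, regardless of its order and dimension.

**Lemma 4.3.** *Given a tensor $T$ of order $k\ge3$ on $\mathbb R^n$, one can construct and evaluate in time $n^{O(k)}$ a seminorm $N$ such that $\mathbf EN(g)=O(\sqrt{\log(1/\eta)})$ and, for every unit vector $z$,*
$$|T[z]|\le\|T\|_F\,(\eta+N(z))^3/\eta .$$

*Proof.* We may assume $\|T\|_F=1$. View $T$ as an $n^2\times n^{k-2}$ matrix, with singular value decomposition $\sum_js_j\alpha_j\beta_j^\top$. Let $Q$ be the matrix with rows $\min(1,s_j/\eta)\,\alpha_j^\top$. Then $\|Q\|_{\rm op}\le1$ and $\|Q\|_F\le1/\eta$.

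Let $N_1(z)$ be the Frobenius norm of $T$ contracted with $z$ in its last index. Since $s_j=\min(1,s_j/\eta)\max(s_j,\eta)$, Cauchy–Schwarz gives
$$|T[z]|\le|Q(z\otimes z)|\,\big(\eta+|Tz^{\otimes(k-2)}|\big)\le|Q(z\otimes z)|\,(\eta+N_1(z)).$$

Split $Q$ into blocks $Q_1,\dots,Q_n$, so that $Q(z\otimes z')=\sum_iz_iQ_iz'$. Put $P=\sum_iQ_i^\top Q_i$ and $S=(I+P)^{-1/2}$, and define
$$N_2(z)=\eta\sqrt{z^\top Pz},\qquad N_3(z)=\Big\|\sum_iz_iQ_iS\Big\|_{\rm op}.$$
Then
$$|Q(z\otimes z)|\le N_3(z)\,|S^{-1}z|\le N_3(z)\,(1+N_2(z)/\eta).$$
So $N=\max(N_1,N_2,N_3)$ satisfies the required inequality.

We have $\mathbf EN_1(g)^2=1$ and $\mathbf EN_2(g)^2=\eta^2\,\mathrm{tr}P\le1$. For $N_3$, let $A_i$ be the symmetric block matrix with off-diagonal blocks $Q_iS$ and $(Q_iS)^\top$, and zero diagonal blocks. The matrix $\sum_iA_i^2$ is block diagonal, with blocks
$$\sum_iQ_iS^2Q_i^\top\preceq QQ^\top\preceq I\qquad\text{and}\qquad SPS\preceq I .$$
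Its trace is at most $2\eta^{-2}$. Fact 2.2(iv) gives $\mathbf EN_3(g)^{2p}\le2\eta^{-2}(2p)^p$. Take $p=\lceil\ln(1/\eta)\rceil$. ∎

Our tensors, and hence our seminorms, depend on $u$. The second lemma finds a direction $u$ at which the unknown remainder is flat for the seminorm attached to that same $u$.

**Lemma 4.4.** *Let $0<\delta\le\alpha\le1/2$. Suppose that an oracle answers each unit vector $u\in\mathbb R^n$ with a seminorm $N$ on $u^\perp$ satisfying $\mathbf EN(g)\le1$. Its answers may be adaptive. There is a random walk, using $\mathrm{poly}(n/\delta)$ operations, queries and seminorm evaluations, with the following property.*

*For every unit vector $w$, with probability at least $\exp(-O(\alpha^{-2}\log^4(1/\delta)))$, the walk queries some $u$ for which $w_\perp=w-\langle w,u\rangle u$ satisfies*
$$|w_\perp|\le\delta\qquad\text{or}\qquad N(w_\perp)\le\alpha|w_\perp|.\tag{7}$$

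*Proof.* Let $I=\lceil\log_2(4/\alpha)\rceil$, $\sigma_j=4^{-j-1}$, and $\Delta=\alpha^2/(288I^2)$. Start at any $u$. Given the oracle's answer $N$, let
$$\mathcal K=\{p\in u^\perp:\ \langle p,z\rangle\le N(z)\text{ for all }z\in u^\perp\}.$$
One move of the walk is as follows.

1. Set $p_0=0$. For $j=1,\dots,I$, draw a standard Gaussian $g_j\in u^\perp$, and let $p_j\in u^\perp$ be the Euclidean projection of $p_{j-1}+\sigma_jg_j$ onto $\mathcal K$, computed to accuracy $2^{-j}$.
2. Choose $i\in\{1,\dots,I\}$ uniformly, and let $e$ be the unit vector along $p_i-p_{i-1}$. If this difference is zero, take any unit $e\perp u$.
3. Move to a uniformly random unit vector in the span of $u$ and $e$.

The projection of $v$ onto $\mathcal K$ equals $v-\arg\min_z\{N(z)+|z-v|^2/2\}$. Step 1 is therefore a convex minimization, which the ellipsoid method solves from evaluations of $N$.

Suppose that (7) fails at $u$, and put $z=w_\perp/|w_\perp|$. Choose $p\in\mathcal K$ with $\langle p,z\rangle=N(z)>\alpha$. Call $p_j$ *accurate* if $|p_j-p|\le2^{1-j}$. By Fact 2.2(i), $p_0$ is accurate.

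Assume that $p_{j-1}$ is accurate, and write $p_{j-1}+\sigma_jg_j=p+\sigma_jg'$. The exact projection $\hat p$ of this point satisfies
$$|\hat p-p|^2\le\sigma_j\langle g',\hat p-p\rangle\le2\sigma_jN(g').$$
Thus $p_j$ is accurate whenever $N(g')\le2$. The set $\{N\le2\}$ is symmetric and has Gaussian measure at least $1/2$. The vector $g'$ is $g_j$ shifted by a vector of length at most $2^{j+4}$. By Fact 2.2(iii), $p_j$ is accurate with conditional probability $e^{-O(4^j)}$.

Consider the law obtained by conditioning each $p_j$ in turn to be accurate. On the first $i$ steps, its density with respect to the true law is at most $e^{O(4^i)}$. Under this law, $\langle p_I,z\rangle\ge\alpha/2$ always holds. So for some fixed $i$, with probability at least $1/I$,
$$\langle p_i-p_{i-1},z\rangle\ge\alpha/(2I)\qquad\text{and}\qquad|p_i-p_{i-1}|\le6\cdot2^{-i}.$$
Under the true law, it follows that $\langle e,z\rangle^2\ge2\cdot4^i\Delta$ with probability at least $e^{-O(4^i)}/I^2$.

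The squared distance from $w$ to the span of $u$ and $e$ is $|w_\perp|^2(1-\langle e,z\rangle^2)$. With probability $\Omega(\delta\sqrt\Delta)$, Step 3 lands within angle $\delta\sqrt\Delta$ of the projection of $w$ onto this plane. This adds at most $\delta^2\Delta\le|w_\perp|^2\Delta$ to the squared distance.

We have shown that, wherever (7) fails, there is an $i\le I$ such that the next move multiplies $|w_\perp|^2$ by at most $e^{-4^i\Delta}$ with probability at least $\exp(-C4^i\log(1/\delta))$. Call this a successful move of size $4^i$.

Condition each move in turn to be successful, until (7) holds. The sizes of these moves sum to at most
$$Z=2\ln(1/\delta)/\Delta+4^I=O(\alpha^{-2}\log^3(1/\delta)).$$
The conditioned walk thus reaches (7) within $Z$ moves, and its density with respect to the true walk is at most $\exp(CZ\log(1/\delta))$. Running the true walk for $\lceil Z\rceil$ moves proves the lemma. ∎

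### 4.3 The Algorithm and Its Analysis

To *search* a subspace means to list all ReLUs with weight in an $\epsilon^2$-net of its unit ball and threshold in an $\epsilon^2$-net of $[-L,L]$. If $n<m+2$, we search all of $\mathbb R^n$ and go directly to Step 3 below. Assume from now on that $n\ge m+2$.

**The oracle.** Fix a grid of mesh $\epsilon^2/6$ for $(a,b,t)\in[-1,1]\times[0,1]\times[-L,L]$. Given $u$, do the following at each grid point.

Using fresh samples, compute symmetric estimates $\hat T_1,\dots,\hat T_d$ whose Frobenius errors sum to at most $\epsilon^2/2$. Write $\hat T_1=|\hat T_1|v$ for a unit vector $v\perp u$, and put $B=\hat T_2$. Let $\Pi$ be the projection onto $\{u,v\}^\perp$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the quadratic form $B$ on this space, with orthonormal eigenvectors $e_1,e_2,\dots$. Put
$$K=\sum_{i\le m}(\mu_i-\mu_m)e_ie_i^\top,\qquad E=\mathrm{span}(u,v,e_1,\dots,e_m).$$
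Form the seminorms of Lemma 4.3 for $\hat T_3,\dots,\hat T_d$, together with
$$|\langle v,z\rangle|,\qquad\frac{|Bz|}{\|B\|_F},\qquad\frac{|\langle Bv,\Pi z\rangle|}{\|B\|_F},\qquad\sqrt{\frac{z^\top Kz}{\mathrm{tr}K}}.\tag{8}$$
Expressions with a zero denominator are omitted.

Let $N_u$ be the maximum of all these seminorms over all grid points. Each seminorm in (8) has Gaussian mean at most $1$, and there are $\mathrm{poly}(1/\epsilon)$ seminorms in all. By Lemma 4.3 and Fact 2.2(ii), $\mathbf EN_u(g)\le A$ for $A=CL$. This holds whether or not the estimates are accurate. The oracle returns $N_u/A$.

**The algorithm.**

1. Run the walk of Lemma 4.4 with $\alpha=\eta/A$ and $\delta=\epsilon^2$. Repeat it independently $\exp(C'L^6\eta^{-2})$ times, for a sufficiently large constant $C'$.
2. Search every subspace $E$ constructed by the oracle.
3. Estimate the gain of each listed ReLU, and of the zero function, to within $\epsilon/4$. Output the best.

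*Proof of Theorem 1.2.* There are $\exp(\tilde O(\eta^{-2}))$ oracle calls and listed ReLUs. Each call estimates $n^{O(d)}$ expectations, each of variance $O(L^2)$. By Chebyshev's inequality and a union bound, $n^{\tilde O(\eta^{-2})}=n^{\tilde O(\epsilon^{-2/3})}$ samples make all estimates accurate with probability $0.9$. The remaining computation obeys the same bound.

If no ReLU has gain above $\epsilon/2$, the zero function is within $\epsilon/2$ of optimal, and we are done. Otherwise, as in Section 2, there is a maximizer $f^*=(\langle w^*,x\rangle-t)_+$ with $\|f^*\|_2\le2$ and $|t|\le L$. The gain is $O(1)$-Lipschitz in $L_2$ on bounded sets. It therefore suffices to find a ReLU with weight in some subspace $E$, threshold $t$, and gain at least $\Gamma(f^*)-\epsilon/4$. This is immediate if $w^*=0$.

Otherwise, apply Lemma 4.4 to $w^*/|w^*|$. With probability $0.9$, some walk queries a direction $u$ satisfying (7). Write $w^*=au+bz$, with $b\ge0$ and $z\perp u$ a unit vector. If $b\le\epsilon^2$, the weight $au$ suffices. So assume that $b>\epsilon^2$, in which case
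$$f^*=f_z\qquad\text{and}\qquad N_u(z)\le\eta .$$

Let $T_k$ and $\Lambda$ correspond to the true parameters $(a,b,t)$. Let $\hat T_k,v,B,K,E$ come from the nearest grid point. Rounding to the grid changes $F$ by at most $\epsilon^2/2$ in $L_2$. The Cauchy–Schwarz argument at the end of Lemma 4.1, applied to this change, gives $\sum_{k=1}^d\|\hat T_k-T_k\|_F\le\epsilon^2$. Consequently, for every unit $z'\perp u$,
$$\sum_{k=2}^d\|\hat T_k\|_F\le\Lambda+\epsilon^2,\qquad\Big|\mathbf E[yf_{z'}]-T_0-\sum_{k=1}^d\hat T_k[z']\Big|\le6\eta^2\Lambda+2\epsilon^2.\tag{9}$$

**Step 1: $\Lambda=O(L^3\eta)$.** We may assume that $\Lambda>\epsilon$. Then $\tau^2=O(L)$ and $\epsilon^2\le\eta\Lambda$.

Optimality gives $\mathbf E[yf_v]\le\mathbf E[yf_z]$. By (3), this implies
$$|\hat T_1|\le\hat T_1[z]+2\Lambda+2\epsilon^2\le\eta|\hat T_1|+4\Lambda .$$
Hence $|\hat T_1|=O(\Lambda)$ and $|\hat T_1[z]|=O(\eta\Lambda)$. By (8), $|B[z]|\le\eta\|B\|_F$. By Lemma 4.3, $|\hat T_k[z]|\le8\eta^2\|\hat T_k\|_F$ for $k\ge3$. Combining these bounds with (9) and Lemma 4.2 gives
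$$c\Lambda^2/L^3\le\mathbf E[yf_z]-T_0\le C\eta\Lambda,$$
which proves the claim.

**Step 2: replacing $z$ by a vector in $E$.** Let $\beta=\langle v,z\rangle$, so that $|\beta|\le\eta$. Consider the unit vectors
$$z'=\beta v+\sqrt{\frac{1-\beta^2}m}\,\sum_{i\le m}\pm e_i\ \in\ E\cap u^\perp .$$
By Fact 2.2(i), some choice of signs has $N_u(z')\le2A(\eta+m^{-1/2})=O(L\eta)$. Fix this choice. We compare $z$ and $z'$ degree by degree.

The linear terms agree: $\hat T_1[z']=\hat T_1[z]$.

For the quadratic terms, write
$$B[z]=\beta^2B[v]+2\beta\langle Bv,\Pi z\rangle+B[\Pi z],$$
and similarly for $z'$. The first summands are equal. By (8), both middle summands are $O(L\eta^2)\|B\|_F$ in absolute value. For the last summands, (8) and $\eta^2\le(1-\beta^2)/m$ give
$$B[\Pi z]\le(1-\beta^2)\mu_m+z^\top Kz\le(1-\beta^2)\Big(\mu_m+\frac{\mathrm{tr}K}m\Big)=B[\Pi z'].$$

For $k\ge3$, Lemma 4.3 bounds both $|\hat T_k[z]|$ and $|\hat T_k[z']|$ by $O(L^3\eta^2)\|\hat T_k\|_F$.

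Now use (9), the equality $\|f_{z'}\|_2=\|f_z\|_2$, and Step 1:
$$\Gamma(f^*)-\Gamma(f_{z'})\le O(L^3\eta^2\Lambda+\epsilon^2)=O(L^6\eta^3+\epsilon^2)\le\epsilon/4 .$$
The last inequality holds for sufficiently small $c_0$. The weight $au+bz'$ lies in $E$ and has the same norm as $w^*$, which completes the proof. ∎

## 5 A Faster Improper Learner

An improper learner needs only one distinguished direction, and it can compute that direction from second moments.

*Proof of Theorem 1.4.* Let $\delta=c\epsilon$ for a small constant $c$. In this section,
$$\rho=1-\sqrt\delta,\qquad d=\lceil\delta^{-1/2}\ln(1/\delta)\rceil,\qquad D=\lceil\delta^{-2}\rceil .$$
Write $M(h)=\mathbf E[h\,\mathbf H_2(x)]$, so that $\|M(h)\|_F\le\|h\|_2$. Compute an estimate $\hat M$ with $\|\hat M-M(y)\|_F\le\delta$, and let $u$ be a top left singular vector of $\hat M$.

Take orthonormal coordinates beginning with $\xi=\langle u,x\rangle$. Let $\mathcal B$ consist of the Hermite products of degree at most $D$ in $\xi$ and total degree at most $d$ in the other coordinates. Then $|\mathcal B|\le(D+1)n^d$. Put $\nu=\delta/(3\sqrt{|\mathcal B|})$. Starting from $h=0$, repeat the following.

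1. Using fresh samples, estimate $\mathbf E[(y-h)\psi]$ to within $\nu$ for every $\psi\in\mathcal B\cup\{h\}$.
2. If every estimate is at most $2\nu$ in absolute value, output $h$.
3. Otherwise, take a violating $\psi$. Replace $h$ by $h\pm\nu\psi$, using the sign of the estimate, and clip the result to $[-1,1]$.

Since $\|\psi\|_2\le1$ and clipping cannot increase the loss, each update lowers $R(h)$ by at least $\nu^2$. There are thus at most $\nu^{-2}$ updates. In time $n^{O(d)}$, all estimates can be made accurate with probability $0.9$.

At termination, the residual $e=y-h$ satisfies $|e|\le2$ and $|\mathbf E[eh]|\le\delta$. Its projection onto the span of $\mathcal B$ has norm at most $\delta$. This span contains all quadratic polynomials, so $\|\hat M-M(h)\|_F\le2\delta$.

Let $f$ be any ReLU with $\|f\|_2\le2$; the others are worse than the zero function. Write $f=F(\xi,\langle z,x\rangle)$ as in (1), with a unit vector $z\perp u$. The matrix $M(f)$ has rank at most one, and $uu^\top\hat M$ is a best rank-one approximation to $\hat M$. Therefore
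$$\mathbf EF_2=z^\top\big(M(f)-uu^\top\hat M\big)z\le2\|M(f)-\hat M\|_F\le2\|f-h\|_2+4\delta.\tag{10}$$

Let $q$ be the approximation from Lemma 2.1. Its Hermite coefficients are no larger in absolute value than those of $F$, and $F$ is $1$-Lipschitz in $\xi$. Hence $\|q\|_2\le2$, and $q$ is within $D^{-1/2}\le\delta$ of the span of $\mathcal B$ in $L_2$. It follows that $|\mathbf E[eq]|\le4\delta$. By Lemma 2.1 and (10),
$$\mathbf E[ef]\le2\|f-q\|_1+4\delta\le24\sqrt\delta\,\|f-h\|_2+O(\delta).$$
Finally,
$$R(h)-R(f)=2\mathbf E[ef]-2\mathbf E[eh]-\|f-h\|_2^2\le48\sqrt\delta\,\|f-h\|_2-\|f-h\|_2^2+O(\delta).$$
The right side is $O(\delta)$ for every value of $\|f-h\|_2$, and so is at most $\epsilon$ when $c$ is small. ∎
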